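# ON DETERMINISTIC SCANS OF GIBBS SAMPLERS FOR SMOOTH REGIONS

Claude

*Autonomous unpublished manuscript*

The random-scan Gibbs sampler for the uniform distribution on a bounded connected region $R\subseteq\mathbf R^d$ with $C^2$ boundary is uniformly ergodic. We ask whether some deterministic sequence of updates can always do as well. For every $d\ge3$ we construct a $C^\infty$ region on which none can. We then measure the loss. On any fixed $C^2$ region, the systematic scan started from relative entropy at most $H$ reaches any fixed accuracy within $(d-2)\log_2(1+H)+O(1)$ single-coordinate updates. For some algebraic region this is exact, up to the additive constant. In three dimensions, almost every rotation of the axes makes the systematic scan uniformly ergodic.

## 1. Introduction.

This paper concerns the role of randomness in the choice of coordinates, when a Gibbs sampler is run on a smooth region with uniform target. Roberts and Rosenthal (1998, Theorem 7) proved that the random scan is uniformly ergodic whenever the boundary is $C^2$. After their Lemma 6 they remark that the proof adapts to the deterministic scan for convex regions, but not in general, since a line that grazes the boundary may carry the chain to a distant part of the region. We ask whether the random choice is really needed. Is there always *some* fixed sequence of updates, perhaps very long and tailored to the region, that converges uniformly? If not, how much is lost?

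Known comparisons of scans do not decide this. Uniform ergodicity passes from the systematic scan to the random scan [Roberts and Rosenthal (1997); Łatuszyński, Roberts and Rosenthal (2013), Proposition 4.8]. Chlebicka, Łatuszyński and Miasojedow (2023) showed that an $L^2$ spectral gap passes in both directions; for refinements see Gaitonde and Mossel (2024), Kwon, Jones and Qin (2026) and Kwon (2026). On a smooth region, it follows that the systematic scan is geometrically ergodic, with burn-in $O(\log M)$ from an initial distribution bounded by $M$ times the target. Roberts and Rosenthal (2016) and He et al. (2016) gave examples in which the mixing times of different scans differ by growing factors as the dimension increases. Here the region is fixed, and our constants may depend on it. For dependence on the dimension in the convex case, see Kook and Vempala (2026).

We now fix notation. A *region* is a bounded open connected set $R\subseteq\mathbf R^d$, and $\pi$ is its uniform distribution. The boundary is $C^q$ if $R$ is locally, after a rotation, the set above the graph of a $C^q$ function. The *$i$-chord* through $x$ is $R\cap(x+\mathbf Re_i)$, which need not be connected, and $P_i(x,\cdot)$ is the uniform distribution on it. A *schedule* is a deterministic sequence $i_1,i_2,\ldots$ of coordinates. It defines a chain by $X_t\sim P_{i_t}(X_{t-1},\cdot)$, so that time counts single updates. A schedule is *$L$-fair* if every $L$ consecutive terms include all $d$ coordinates. The *systematic scan* $1,\ldots,d,1,\ldots,d,\ldots$ is $d$-fair. We write $\|\cdot\|$ for total variation distance, and $H(\mu)=\int\log(d\mu/d\pi)\,d\mu$ for relative entropy. If $\mu\le M\pi$, then $H(\mu)\le\log M$.

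We shall show that for each $d\ge3$ there is a single $C^\infty$ region on which

$$\sup_{x\in R}\|P_{i_1}\cdots P_{i_t}(x,\cdot)-\pi\|=1$$

for *every* finite sequence $i_1,\ldots,i_t$ (Section 2). Thus uniform ergodicity, unlike the spectral gap, can belong to the random scan and to no deterministic schedule at all.

Nevertheless, on every $C^2$ region, every $L$-fair schedule with $L\ge3$ satisfies

$$\|\mathcal L(X_t)-\pi\|\le C\rho^{\,t-(L-2)\log_2(1+H(\mu))},\qquad X_0\sim\mu,$$

with $C<\infty$ and $\rho<1$ depending only on $R$ and $L$ (Section 3). This replaces the burn-in $\log M$ by $\log\log M$. For the systematic scan with $d\ge3$, the coefficient $d-2$ is attained on a region defined by one polynomial inequality (Section 4). Finally, for a $C^2$ region in $\mathbf R^3$ and almost every choice of orthonormal axes, all $L$-fair schedules converge uniformly (Section 5).

## 2. Failure of uniform ergodicity.

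A chain can remain very close to the boundary only by moving along nearly tangent lines. Each point that it visits must therefore have a normal nearly orthogonal to both the previous and the next direction. In this section we build a region in which the chain can keep finding such points, whatever the schedule.

We shall twice use the following device. Let $d\ge3$ and let $\Gamma$ be a finite union of lines. Suppose that we have finitely many disjoint smooth compact bodies, each diffeomorphic to a ball and meeting $\Gamma$ at a single boundary point, called its *site*. Since $\Gamma$ has codimension at least two, we can join the bodies by thin smooth tubes that avoid $\Gamma$. This gives a region with $C^\infty$ boundary, unchanged near the sites, whose closure meets $\Gamma$ only at the sites. By compactness, a line sufficiently close to a line of $\Gamma$ meets the region only near the sites on that line.

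For now let $d=3$. The *sites of type $k$* are $e_k$ and $(1,1,1)-e_k$. Let $\Gamma$ consist of the lines $p+\mathbf Re_j$, where $p$ has type $k$ and $j\ne k$. These six lines carry a hexagon of edges of the unit cube. The line $p+\mathbf Re_j$ contains exactly one other site, whose type is the index different from both $j$ and $k$. Near a site $p$ of type $k$, the region will be

$$\{p+z:\ z_k>f_k(z_{-k})\},\tag{1}$$

where $z_{-k}$ denotes the other two coordinates. It remains to choose the functions $f_k$.

Fix $w_1,w_2,\ldots\in\{1,2,3\}$, with $w_n\ne w_{n+1}$, such that every finite word without immediate repetitions occurs as $w_nw_{n-1}w_{n-2}\cdots$ for infinitely many $n$. Updates will be applied in order of *decreasing* index. Call $n$ a *turn* if $w_n,w_{n-1},w_{n-2}$ are distinct. List the turns that are at least 10 as $\tau_0<\tau_1<\cdots$. For $m\ge1$, put $k_m=w_{\tau_m}$, and let *block $m$* be the set of $n$ with $\tau_{m-1}\le n<\tau_m$. Since $w_{n-2}=w_n$ when $n$ is not a turn,

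$$w_n\ne k_m\qquad\text{for }\tau_{m-1}-1\le n<\tau_m.\tag{2}$$

In particular, $k_{m+1}$, $k_m$ and $w_{\tau_m-1}$ are distinct. Each letter equals $k_m$ for infinitely many $m$.

Let $r_n=2^{-n!}$ and $s_m=r_{\tau_m-1}^2$. Put $J_n=[r_n,2r_n]$ if $n$ is a turn, and $J_n=[-2r_n,-r_n]$ otherwise. For $n$ in block $m$, define a rectangle $B_n$ in the plane of the two coordinates other than $k_m$, as follows. Its side in coordinate $w_n$ is $J_n$. Its other side is $J_{n+1}$ if $n+1<\tau_m$, and $[-s_m,s_m]$ if $n+1=\tau_m$. Set

$$K_m=[-s_m,s_m]^2\cup\bigcup_{n\text{ in block }m}B_n,$$

and let $K_m^+$ be the closed $s_m$-neighborhood of $K_m$ in the maximum norm. Then

$$K_{m+1}^+\subseteq[-3r_{\tau_m},3r_{\tau_m}]^2\subseteq[-s_m,s_m]^2.\tag{3}$$

**LEMMA 1.** *There are $C^\infty$ functions $f_1,f_2,f_3\ge0$ on $\mathbf R^2$, bounded by $1/100$, vanishing only at the origin, and constant outside the disc of radius $1/100$, such that*

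$$K_m\subseteq\{f_{k_m}<h\}\subseteq K_m^+,\qquad m\ge1,\ h\in J_{\tau_m}.$$

PROOF. By mollification, choose $\chi_m$ with values in $[0,1]$, equal to 1 on $K_m$ and to 0 off $K_m^+$, whose derivatives of order $q$ are bounded by $C_qs_m^{-q}$. Put

$$f_k=\sum_{m:\,k_m=k}3r_{\tau_m}(1-\chi_m).$$

Since $r_{\tau_m}s_m^{-q}=r_{\tau_m-1}^{\tau_m-2q}$ is summable for every $q$, this function is $C^\infty$. It vanishes only at the origin, because the sets $K_m^+$ shrink to that point.

Let $k=k_m$. On $K_m$, the terms with index at most $m$ vanish by (3), so $f_k\le3\sum_{m'>m}r_{\tau_{m'}}<r_{\tau_m}$. Off $K_m^+$, we have $f_k\ge3r_{\tau_m}$. □

At each site $p$ of type $k$, take a small smooth convex body in $\{z_k\ge\max f_k\}$ with a flat face in the plane $z_k=\max f_k$. Let this face contain the set where $f_k$ is nonconstant in its interior, and replace the face by the graph of $f_k$. The resulting body meets $\Gamma$ only at $p$. Joining the six bodies gives a $C^\infty$ region $R_3$ satisfying (1).

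For $n$ in block $m$, let

$$Q_n=\{p+z:\ p\text{ a site of type }k_m,\ z_{k_m}\in J_{\tau_m},\ z_{-k_m}\in B_n\}.$$

These sets have positive volume and shrink to the sites. For large $n$ they lie in $R_3$, by Lemma 1.

**LEMMA 2.** *For all sufficiently large $n$ and all $x\in Q_{n+1}$, we have $P_{w_n}(x,Q_n)\ge1-8r_n$.*

PROOF. Let $n$ be in block $m$, and write $x=p+z$. By (2), the line through $x$ in direction $w_n$ is close to a line of $\Gamma$. It therefore meets $R_3$ only near $p$ and near the other site $p'$ on that line. It suffices to show that the chord contains an interval of length $r_n$ in $Q_n$, and has total length at most $r_n+8r_n^2$. Note that $s_m\le r_n^2$ and $r_{n+1}\le r_n^2$.

Suppose first that $n+1<\tau_m$. Then $p$ has type $k_m$ and $p'$ has type $w_{n+1}$. Since $n+1$ is not a turn, $z_{w_{n+1}}\in J_{n+1}$ is negative. Hence the line misses $R_3$ near $p'$. Near $p$, the part with $w_n$-coordinate in $J_n$ lies in $Q_n$, and the whole chord lies in a slice of $K_m^+$. To bound this slice, consider the $s_m$-neighborhoods of the pieces of $K_m$.

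- Those of the central square and of the $B_{n'}$ with $n'>n$ lie in $[-3r_{n+1},3r_{n+1}]^2$.
- Those of the $B_{n'}$ with $n'<n$ are missed, since both coordinates there have modulus at least $r_n-s_m>2r_{n+1}$.
- That of $B_n$ contributes at most $r_n+2s_m$.

The total is at most $r_n+2s_m+6r_{n+1}$, as required.

Suppose next that $n+1=\tau_m$. Then $p$ has type $k_{m+1}$ and $p'$ has type $k_m$. Moreover, $z_{k_m}\in J_{\tau_m}$ and $z_{k_{m+1}}\in J_{\tau_{m+1}}\subseteq[-s_m,s_m]$. Near $p'$, the part of the line whose $w_n$-coordinate, measured from $p'$, lies in $J_n$ is therefore in $Q_n$. The slice of $K_m^+$ meets only the neighborhoods of $B_n$ and of the central square, so it has length at most $r_n+6s_m$. Near $p$, the chord lies in a slice of $K_{m+1}^+$, which has length at most $2s_m$ by (3). The total is at most $r_n+8s_m$. □

**THEOREM 3.** *For every $d\ge3$ there is a region $R\subseteq\mathbf R^d$ with $C^\infty$ boundary such that, for every finite sequence of coordinates $i_1,\ldots,i_t$,*

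$$\operatorname*{ess\,sup}_{x\in R}\|P_{i_1}\cdots P_{i_t}(x,\cdot)-\pi\|=1.$$

PROOF. For $d=3$, take $R=R_3$. After immediate repetitions are deleted, the given sequence reads $w_nw_{n-1}\cdots$ for infinitely many $n$. For such $n$, let $X_0$ be uniform on $Q_{n+1}$. A repeated update draws from the same chord again, so Lemma 2 applies to it as well. Hence, with probability at least $1-8t\,r_{n-t+1}$, all of $X_0,\ldots,X_t$ lie in $\bigcup_{n'>n-t}Q_{n'}$. As $n\to\infty$, this probability tends to 1 while the volume of the union tends to 0. Since $X_0$ has a density, the result follows.

For $d>3$, write $R_3=\{G<0\}$, with $G$ smooth and $\nabla G\ne0$ on $\{G=0\}$. Let $\psi$ be smooth and unbounded, with $\psi=0$ on $[0,1]$ and $\psi'>0$ on $(1,\infty)$. Then

$$R=\{(x,y)\in\mathbf R^3\times\mathbf R^{d-3}:\ G(x)+\psi(|y|^2)<0\}$$

is a region with $C^\infty$ boundary. Choose $n$ as before, ignoring the letters greater than 3. Start with $x$ uniform on $Q_{n+1}$ and $y$ uniform on the unit ball.

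While $|y|<1$, the updates of $x$ are exactly those for $R_3$. While $x\in\bigcup_{n'>n-t}Q_{n'}$, the updates of $y$ take place in a ball whose radius tends to 1 as $n\to\infty$. From each fixed $y$ with $|y|<1$, such an update converges in total variation to the update for the unit ball. By bounded convergence, the probability that $|y|<1$ throughout tends to 1, and we conclude as before. □

REMARK. The random scan on this region is uniformly ergodic, by the theorem of Roberts and Rosenthal (1998). Yet, conditionally on the sequence of coordinates that it selects, its convergence is never uniform. There is no contradiction, since the bad starting points depend on the sequence.

## 3. Geometric ergodicity.

In this section we bound the delay that the boundary can cause. We assume only that $R$ is a union of open balls of one fixed radius. This holds when the boundary is $C^2$, and is essentially the rolling ball condition of Roberts and Rosenthal (1998, Lemma 5). By scaling, we take the radius to be 1. Schedules are $L$-fair, and constants $C$ depend only on $R$ and $L$.

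Let $\mathcal C$ be the compact set of centers of unit balls contained in $R$. Define the *depth*

$$\delta(x)=1-\operatorname{dist}(x,\mathcal C)^2,$$

which is positive exactly on $R$. Let $D$ be the diameter of $R$, and let $b=1/(2\sqrt d)$. Let $S_k$ be the set of $x\in R$ having a nearest point $c\in\mathcal C$ with $|c_k-x_k|\ge b$. At such points, the direction $e_k$ is transversal to the boundary of the ball.

**LEMMA 4.** (a) *If $h>0$ and $\delta(x)\ge h^2$, then for each $i$ one of the two segments $x\pm[0,h)e_i$ lies in $R$.*

(b) *If $0<\delta(x)\le3/4$, then $x\in S_k$ for some $k$. If $x\in S_k$, then for one choice of sign $\delta(x\pm ue_k)>bu$ for all $u\in[0,b]$.*

(c) *The set $\{x\in S_k:\delta(x)<\epsilon\}$ meets each line parallel to $e_k$ in length at most $C\epsilon$. Consequently $\pi(\delta<\epsilon)\le C\epsilon$.*

PROOF. Let $c$ be a nearest point, and choose the sign of $c_i-x_i$. Then

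$$\delta(x\pm ue_i)\ge\delta(x)+2u|c_i-x_i|-u^2,\qquad u\ge0.$$

This gives (a) and the second part of (b). The first part of (b) holds because $|c-x|\ge1/2$.

For (c), consider two points of the set on the same line, with the same sign in (b), at distance $u\le b$. One is reached from the other by moving in the direction given by (b), so $bu<\epsilon$. Thus each interval of length $b$ meets the set in length at most $2\epsilon/b$. The last assertion follows by Fubini's theorem. □

The next lemma adapts the small set argument of Roberts and Rosenthal (1998, Lemma 1 and Theorem 3).

**LEMMA 5.** *There is a cube in $R$, with uniform distribution $\nu$, having the following property. For each $\epsilon>0$ there is $n_0$ such that, for each $n\ge n_0$ and some $\alpha=\alpha(\epsilon,n)>0$,*

$$\mathbf P(X_{u+n}\in\cdot\mid X_u=x)\ge\alpha\nu(\cdot)$$

*for all $L$-fair schedules, all $u$, and all $x$ with $\delta(x)\ge\epsilon$ or $x\in S_{i_{u+1}}$.*

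PROOF. Let $Q\subseteq R$ be an open axis-parallel cube of side $a$. From a point of $Q$, each update dominates $a/D$ times the corresponding update for $Q$. Hence any $n\ge L$ consecutive updates dominate $(a/D)^n$ times the uniform distribution on $Q$.

Cover the compact set $\{\delta\ge\epsilon\}$ by finitely many such cubes. Since $R$ is connected, each can be joined to one fixed cube by a finite chain of overlapping cubes. This proves the claim when $\delta(x)\ge\epsilon$. If $x\in S_{i_{u+1}}$, then by Lemma 4(b) the next update reaches $\{\delta\ge b^2/2\}$ with probability at least $b/(2D)$. □

We come to the main estimate. At depth $\Delta$, a freshly updated coordinate is spread over a distance of at least $\sqrt\Delta$. If that coordinate is later transversal to the boundary, then the depth should have grown to about $\sqrt\Delta$. The difficulty is that the intervening updates depend on the coordinate, and might steer the chain to a place where its value is only barely admissible. We show that each update can gain only a logarithmic factor in this way.

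**LEMMA 6.** *Let $1\le s\le t<s+L$, with $i_s=k$ and $i_r\ne k$ for $s<r\le t$. For any initial distribution, any $\epsilon>0$ and any $0<\Delta\le b^2$,*

$$\mathbf P\big(X_t\in S_k,\ \delta(X_t)<\epsilon,\ \delta(X_r)\ge\Delta\text{ for }s\le r<t\big)\le C\,\frac{\epsilon}{\sqrt\Delta}\,\log^L(1/\Delta).$$

PROOF. Put $h=\sqrt\Delta$. Condition on $X_{s-1}$, and let $\ell$ be the length of the chord used at time $s$. If $s=t$, the event is possible only if this chord meets $S_k$. Then $\ell\ge b\ge h$, and Lemma 4(c) gives the result.

Suppose $s<t$. For $s\le r\le t$, write $X_r=(z,y_r)$, where $z$ is the $k$th coordinate. Then $y_s$ is fixed and $z$ has density $1/\ell$ on the chord. For $r>s$, the vector $y_r$ is obtained from $y_{r-1}$ by giving one coordinate a new value $v_r$.

Partition the $z$-axis into half-open intervals $I$ of length $h$. Call $I$ *active* if it contains some $z$ with $\delta(z,y_s)\ge\Delta$. By Lemma 4(a), an active interval and its two neighbors together contain length at least $h$ of the chord. So there are at most $3\ell/h$ active intervals. Fix one of them.

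Let $U=\{\delta\ge\Delta\}\cup S_k$. Given $y_{r-1}$, let $\ell_r(z)$ be the length of the $i_r$-chord through $(z,y_{r-1})$. On our event, $X_r\in U$ and $\ell_r(z)\ge h$ for $s<r\le t$. Hence, on that event, the conditional density of $v_r$ is at most

$$g_r(v_r)=\sup_{z\in I}\frac{\mathbf 1_U(z,y_r)}{\max(\ell_r(z),h)}.$$

This function depends on $y_{r-1}$, but not on $z$. (It is universally measurable, being a supremum over one variable of a Borel function.) We claim that

$$\int g_r(v_r)\,dv_r\le2+2\log(D/h).\tag{4}$$

For $z\in I$, let $A^+(z)$ be the set of $v_r$ such that $(z',y_r)\in R$ for all $z'\in I$ with $z'\ge z$. Define $A^-(z)$ in the same way, using $z'\le z$. Each of these two families is nested as $z$ varies, and $A^\pm(z)$ has length at most $\ell_r(z)$. By Lemma 4(a) and (b), if $(z,y_r)\in U$ then $v_r\in A^+(z)\cup A^-(z)$.

It follows that $\{g_r>\lambda\}$ is covered by the sets $A^\pm(z)$ with $\ell_r(z)<1/\lambda$. By nesting, it has length at most $\min(D,2/\lambda)$. It is empty when $\lambda\ge1/h$. Integrating over $\lambda$ proves (4).

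Now bound the probability by replacing each conditional density by $g_r$, and integrate over $z\in I$ *first*. For fixed $y_t$, Lemma 4(c) confines $z$ to a set of length $C\epsilon$. Then integrate over $v_t,\ldots,v_{s+1}$ in turn, using (4). Summing over the active intervals gives the bound

$$\frac{3\ell}{h}\cdot\frac{C\epsilon}{\ell}\,\big(2+2\log(D/h)\big)^{t-s}.\qquad\square$$

REMARK. The integral of a supremum of densities, as in (4), is the Shtarkov (1987) sum from universal coding. The geometry enters through the nesting of the sets $A^\pm(z)$.

For $m\ge1$, put $\epsilon_m=2^{-2^m-2(L+1)m}$. Since $L\ge d$, we have $\epsilon_1\le b^2$. Also,

$$\epsilon_m\,\epsilon_{m+1}^{-1/2}\log^L(1/\epsilon_{m+1})\le C2^{-m}.\tag{5}$$

Define the *level* $Y(x)=\min\{m\ge1:\delta(x)\ge\epsilon_m\}$, and write $Y_t=Y(X_t)$. Then

$$2^{Y(x)}\le2+2\log_2(1/\delta(x)).\tag{6}$$

**PROPOSITION 7.** *Let $L\ge3$. There is $\gamma\in(0,1/2]$, depending only on $R$ and $L$, such that $V=2^{\gamma Y}$ satisfies*

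$$\mathbf EV(X_t)\le C+C\,2^{-\gamma t/(L-2)}\sum_{r=0}^{L-1}\mathbf EV(X_r)$$

*for all initial distributions and all $t\ge0$.*

PROOF. We may assume that $t\ge L$. Call a time $u$ *exposed* if $X_u\in S_{i_{u+1}}$. Let $N$ be the number of exposed times in $[L,t]$, and let $Y^*=\max_{r<L}Y_r$. We first trace a high level at time $t$ back to the start.

For $u\ge L$, let $s(u,k)$ be the last time up to $u$ at which coordinate $k$ is updated. Thus $s(u,k)\ge u-L+1$. Let $\mathcal B(u,m)$ be the event that, for some $k$,

$$X_u\in S_k,\qquad Y_u>m,\qquad Y_r\le m+1\ \text{ for }s(u,k)\le r<u.$$

By Lemma 6 and (5), $\mathbf P(\mathcal B(u,m))\le C2^{-m}$. Let $Z$ be one more than the largest $m\ge1$ for which some event

$$\mathcal B(u,m+j),\qquad j\ge0,\quad\max(L,t-jL)\le u\le t,$$

occurs, with $Z=1$ if there is no such $m$. A union bound gives

$$\mathbf P(Z>m)\le C\sum_{m'\ge m}\sum_{j\ge0}(jL+1)2^{-m'-j}\le C2^{-m}.$$

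Suppose that $Y_t>Z$, and put $m=Y_t-1$. We construct times $t=t_0>t_1>\cdots$ with $Y_{t_j}>m+j$ and $t_j\ge t-jL$. If $t_j\ge L$, choose $k$ with $X_{t_j}\in S_k$, using Lemma 4(b). Since $\mathcal B(t_j,m+j)$ does not occur, there is $t_{j+1}\in[s(t_j,k),t_j)$ with $Y_{t_{j+1}}>m+j+1$.

We have $t_j-t_{j+1}\le L-1$. If equality holds, then $k$ is absent from the last $L-1$ updates up to time $t_j$. Fairness forces $i_{t_j+1}=k$, so $t_j$ is exposed.

Stop at the first $q$ with $t_q<L$. Then $Y^*\ge Y_t+q$ and $t-L\le(L-2)q+N$. In all cases, therefore,

$$Y_t\le\max\Big\{Z,\ Y^*+N-\frac{t-L}{L-2}\Big\}.\tag{7}$$

To control $N$, we regenerate at exposed times. By Lemma 5, there are $n_1$ and $\alpha_1>0$ such that the $n_1$-step transition from an exposed time dominates $\alpha_1\nu$. Begin an *attempt* at the first exposed time $u\ge L$, the next attempt at the first exposed time from $u+n_1$ onward, and so on. By the usual splitting construction [Nummelin (1984)], we may declare each attempt a success with conditional probability $\alpha_1$, in such a way that a successful attempt ends with a draw from $\nu$ independent of the history at its start. Let $\sigma$ be the time at which the first successful attempt ends.

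Since $\nu\le C\pi$ and each update preserves $\pi$, we have $\mathbf P(X_t\in\cdot,\ \sigma\le t)\le C\pi(\cdot)$. Also $\pi(V)<\infty$, by (6) and Lemma 4(c). Hence $\mathbf E[V(X_t);\sigma\le t]\le C$.

If $\sigma>t$ and $N>jn_1$, then the first $j$ attempts have failed. Given $X_0,\ldots,X_{L-1}$, this has probability at most $(1-\alpha_1)^j$. Choose $\gamma\le1/2$ so that $2^{\gamma n_1}(1-\alpha_1)<1$. Then $\mathbf E[2^{\gamma N};\sigma>t\mid X_0,\ldots,X_{L-1}]\le C$, and (7) gives

$$\mathbf E[V(X_t);\sigma>t]\le\mathbf E2^{\gamma Z}+C\,2^{-\gamma t/(L-2)}\,\mathbf E2^{\gamma Y^*}.$$

The first term on the right is bounded, and the result follows. □

**THEOREM 8.** *Let $R$ be a region with $C^2$ boundary or, more generally, a region that is a union of open balls of one fixed radius. Let $L\ge3$. There are $C<\infty$ and $\rho<1$, depending only on $R$ and $L$, such that for every $L$-fair schedule and every initial distribution $\mu$ with $H(\mu)<\infty$,*

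$$\|\mathcal L(X_t)-\pi\|\le C\rho^{\,t-(L-2)\log_2(1+H(\mu))},\qquad t\ge0.$$

PROOF. Let $P_{u,u+n}$ be the transition kernel from time $u$ to time $u+n$. For a distribution $\mu$, put

$$\Lambda_u(\mu)=\sum_{r=0}^{L-1}\mu P_{u,u+r}V.$$

Applying Proposition 7 to the shifted schedules gives a constant $A\ge L\pi(V)$ such that

$$\Lambda_{u+n}(\mu P_{u,u+n})\le A+A\,2^{-\gamma n/(L-2)}\Lambda_u(\mu).\tag{8}$$

Call $\mu$ *tame at time $u$* if $\Lambda_u(\mu)\le4A$. The distribution $\pi$ is tame at all times. A tame distribution gives mass at least $1/2$ to $\{V\le8A\}$, where the depth is bounded below. By Lemma 5 and (8), we can therefore fix $n$ and $\beta\in(0,1/2]$ such that every $\mu$ that is tame at time $u$ satisfies

$$\mu P_{u,u+n}=\beta\nu+(1-\beta)\mu',\qquad\Lambda_{u+n}(\mu P_{u,u+n})\le2A,$$

for some probability distribution $\mu'$. Then $\Lambda_{u+n}(\mu')\le2A/(1-\beta)\le4A$, so $\mu'$ is tame at time $u+n$. Iterating for both $\mu$ and $\pi$, and cancelling the common terms, gives $\|\mu P_{u,u+jn}-\pi\|\le(1-\beta)^j$.

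For a general $\mu$, (8) shows that the law of the chain is tame at time $\lceil(L-2)\gamma^{-1}\log_2\Lambda_0(\mu)\rceil$. So, with $\rho=(1-\beta)^{1/n}$,

$$\|\mathcal L(X_t)-\pi\|\le C\rho^{\,t-(L-2)\gamma^{-1}\log_2\Lambda_0(\mu)}.\tag{9}$$

It remains to bound $\Lambda_0(\mu)$. Relative entropy does not increase along the chain, and $\pi(\delta^{-1/2})<\infty$ by Lemma 4(c). The variational formula for entropy gives

$$\tfrac12\mathbf E\log(1/\delta(X_r))\le H(\mu)+\log\pi(\delta^{-1/2}).$$

By (6) and Jensen's inequality, $\Lambda_0(\mu)\le C(1+H(\mu))^\gamma$. Substituting in (9) completes the proof. □

REMARKS.

1. Since $\Lambda_0(\pi)<\infty$, the bound (9) also gives geometric convergence from $\pi$-almost every starting point.
2. For $d=2$ the systematic scan is uniformly ergodic, as the coefficient $d-2$ suggests. Indeed, by Lemma 4(b) the first chord either meets $S_1\cup\{\delta>3/4\}$ or lies in $S_2$. In both cases, Lemma 5 yields a minorization that is uniform in the starting point.

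## 4. Sharpness for the systematic scan.

We now show that the coefficient $d-2$ cannot be reduced, even for algebraic boundaries. The idea is that a coordinate which has just been updated can serve as the normal direction for the next $d-2$ states. During that time, the depth is replaced by its square root.

Let $d\ge3$, and read coordinates modulo $d$. Divide the systematic scan into *phases* $m=0,1,\ldots$ of $d-2$ updates each. Phase $m$ begins with coordinate $j_m=1-2m$. Put $k_m=j_m-1$, and use these formulas for all $m\in\mathbf Z$. Phase $m$ updates every coordinate except $k_m$ and $j_{m+1}$, and it ends with $k_{m+1}$.

Define $a^m\in\mathbf Z^d$ as follows. Its $j$th entry is the residue in $\{1,\ldots,2d\}$, modulo $2d$, of the largest integer $m'\le m$ with $j_{m'}=j$. If there is no such $m'$, the entry is 0. Thus $a^m$ has period $2d$ in $m$, and $a^{m-1}$ and $a^m$ differ exactly in coordinate $j_m$.

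The nonzero entries of $a^m$ are the residues of $m-q+1,\ldots,m$, where $q\in\{d,d/2\}$ is the period of $j_m$. Since $2\le q\le d$, the vectors $a^m$ and $a^{m'}$ differ in at least two coordinates unless $m'-m\equiv0,\pm1\pmod{2d}$.

The *sites of class $m$* are the points $p$ with $|p_j|=a_j^m$ for all $j$. For such a site, put $\sigma(p)=\operatorname{sign}p_{j_m}$. Let $\Gamma$ be the union, over all $m$, of the lines through sites of class $m$ in the coordinate directions other than $k_m$. We record two properties of the line in direction $j$ through a site of class $m$.

- If $j=j_m$, it contains two sites of class $m$, with opposite signs $\sigma$, two sites of class $m-1$, and no others.
- If $j\notin\{j_m,k_m,j_{m+1}\}$, it contains only one or two sites. They have class $m$ and the same sign.

Since $j_m\notin\{k_{m-1},k_m\}$, no line of $\Gamma$ passes through a site of class $m$ in direction $k_m$.

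**LEMMA 9.** *There is a polynomial $F$, with $\nabla F\ne0$ on $\{F=0\}$, such that $R=\{F<0\}$ is a region whose closure meets $\Gamma$ only at the sites. Near each site $p$ of class $m$, it has the form*

$$\{p+z:\ \sigma(p)z_{k_m}>f_p(z_{-k_m})\},\tag{10}$$

*where $f_p$ is smooth, vanishes together with its gradient at $0$, and has positive definite Hessian.*

PROOF. At each site $p$ of class $m$, place the ball of radius $1/8$ with center $c_p=p+\sigma(p)e_{k_m}/8$. These balls are disjoint, and meet $\Gamma$ only at the sites. Join them as in Section 2. Write the result as $\{G<0\}$, where $G$ is smooth, $\nabla G\ne0$ on $\{G=0\}$, and $G(x)=|x-c_p|^2-1/64$ near each site $p$.

There is a polynomial $F$ that is arbitrarily $C^2$-close to $G$ on a large ball, is positive outside that ball, and has the same value and gradient as $G$ at each site. To obtain it, use Weierstrass approximation on a larger ball, add $(|x|/a)^{2n}$ with $a$ between the two radii and $n$ large, and make a small Hermite interpolation correction at the sites.

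For a close enough approximation, $\{F<0\}$ is diffeomorphic to $\{G<0\}$, and $\nabla F\ne0$ on its boundary. The Hessian of $F$ is positive definite near the sites. This gives (10), and shows that $F>0$ on $\Gamma$ near the sites, except at the sites themselves. On the rest of $\Gamma$, positivity is inherited from $G$. □

Call the neighborhoods (10) *patches*, and call $\sigma(p)z_{k_m}-f_p(z_{-k_m})$ the *slack* of a point in a patch. We use three consequences of the upper and lower bounds on the Hessians. In (ii) and (iii), the direction of the line differs from $k_m$.

(i) A point in a patch of class $m$ satisfies $|z|\le C|z_{k_m}|^{1/2}$.

(ii) A chord through a point near the site, with slack $g$, has length at least $c\sqrt g$.

(iii) On any line, the points of a patch with slack less than $g$ have length at most $C\sqrt g$.

Let $E_m(h)$ be the set of points $p+z$ in patches of class $m-1$ with $|z_{k_m}|=h$ and $|z_{k_{m-1}}|\le h^{3/2}$.

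**LEMMA 10.** *If $h$ is sufficiently small and phase $m$ begins in $E_m(h)$, then with probability at least $1-Ch^{1/(8d)}$ it ends in $E_{m+1}(h')$ for some $h'\le C\sqrt h$.*

PROOF. On the event that we describe, all the lines used are within $C\sqrt h$ of lines of $\Gamma$. They therefore meet $R$ only in the corresponding patches.

By (i), initially $|z|\le Ch^{3/4}$. The first line has direction $j_m$. It meets the patches of class $m-1$ in total length at most $Ch^{3/4}$. Of its two sites of class $m$, exactly one has the same sign as $z_{k_m}$. The line misses the patch of the other site, and meets the patch of this one at a point with slack at least $h-Ch^{3/2}\ge h/2$. By (ii), the chord has length at least $c\sqrt h$. So the chain enters this patch with probability at least $1-Ch^{1/4}$. The remaining updates of the phase keep it in patches of class $m$, with $|z_{k_m}|=h$.

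Put $\eta=h^{1/(4d)}$. By (ii) and (iii), a chord containing a point with slack at least $g$ produces a point with slack less than $\eta g$ with probability at most $C\sqrt\eta$. Hence, except with probability $Ch^{1/(8d)}$, the slack after the $r$th update is at least $\eta^rh/2\ge h^{5/4}/2$, for each $r\le d-2$.

In particular, the last chord has length at least $ch^{5/8}$. The last update thus gives $h'=|z_{k_{m+1}}|<h^{2/3}$ with probability at most $Ch^{2/3-5/8}=Ch^{1/24}$. Otherwise $h\le(h')^{3/2}$, so the chain is in $E_{m+1}(h')$. Finally, $h'\le C\sqrt h$ by (i). □

**THEOREM 11.** *Let $d\ge3$, and run the systematic scan on the region of Lemma 9. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all sufficiently large $H$, some initial distribution $\mu\le e^H\pi$ satisfies*

$$\|\mathcal L(X_t)-\pi\|\ge1-\varepsilon\qquad\text{for all }t\le(d-2)\log_2H-C_\varepsilon.$$

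PROOF. Put $h=e^{-H/(3d)}$, and take a site $p$ of class $-1$. Let $\mu$ be uniform on the ball of radius $h^2$ about

$$p+he_{k_0}+\sigma(p)h^{7/4}e_{k_{-1}}.$$

For large $H$, every point of this ball lies in $E_0(h_0)$ for some $h_0\le2h$. Moreover, $\mu\le Ch^{-2d}\pi\le e^H\pi$.

As long as the conclusion of Lemma 10 has held in every phase, phase $m$ begins in $E_m(h_m)$ with $h_{m+1}\le C\sqrt{h_m}$. Hence $h_m\le C^2(2h)^{2^{-m}}$. For an integer $K$, let $n=\lfloor\log_2\log(1/(2h))\rfloor-K$. Then

$$h_m\le C^2\exp(-2^{K+n-m}),\qquad m\le n.$$

If $K$ is large, Lemma 10 applies to each of the first $n$ phases. The total probability of failure is at most $C\sum_{j\ge0}\exp(-2^{K+j}/(8d))$.

In the absence of failure, $X_{n(d-2)}$ is within $C\sqrt{h_{n-1}}$ of a site. Both the failure probability and the $\pi$-measure of these neighborhoods are less than $\varepsilon/2$ when $K$ is large enough, independently of $H$. Since $n=\log_2H-K+O(1)$, and the distance to $\pi$ is nonincreasing in $t$, the result follows. □

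Theorems 8 and 11 together give a cutoff with bounded window. On this region, for each fixed accuracy in $(0,1)$, the worst mixing time of the systematic scan over all initial distributions $\mu\le M\pi$ is

$$(d-2)\log_2\log M+O(1),\qquad M\to\infty.$$

For the random scan on the same region, it is $O(1)$.

## 5. Generic axes.

Both constructions align distant points of tangency with the axes. We close by showing that, in three dimensions, such an alignment is necessary and also exceptional. We use the theorem of Sard (1942): the critical values of a $C^q$ map from an $m$-manifold to an $n$-manifold form a null set, provided $q\ge\max(1,m-n+1)$.

**PROPOSITION 12.** *Let $R\subseteq\mathbf R^3$ be a region with $C^2$ boundary. For almost every orthonormal frame $(e_1,e_2,e_3)$ and every $L$, there are $C<\infty$ and $\rho<1$ such that every $L$-fair schedule in that frame satisfies $\|\mathcal L(X_t)-\pi\|\le C\rho^t$ from every starting point.*

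PROOF. Call a frame *aligned* if, for some distinct $i,j,k$, there are boundary points $p$ and $q$ with normals parallel to $e_i$ and $e_k$, respectively, such that $p-q$ is parallel to $e_j$. The aligned frames form a closed set. We first show that it is null.

The Gauss map is $C^1$. So, for almost every $e_k$, only finitely many boundary points $q$ have normal $\pm e_k$. Fix such $e_k$ and $q$. For $p\in\partial R\setminus(q+\mathbf Re_k)$, let $\theta(p)$ be the unoriented direction of the projection of $p-q$ onto $e_k^\perp$. This is a $C^2$ map from a surface to a circle. If $p$ and $q$ align the frame, then the tangent plane at $p$ is $q+\operatorname{span}(e_j,e_k)$, on which this direction is constant. Thus the direction of $e_j$ is a critical value of $\theta$. The theorems of Sard and Fubini prove the claim.

Now fix a frame that is not aligned. We claim that some $\epsilon>0$ has the following property. Whenever $i,j,k$ are distinct and $x',x''$ lie on a common $j$-chord, at least one of three chords meets $\{\delta\ge\epsilon\}$: the $i$-chord through $x'$, the common $j$-chord, or the $k$-chord through $x''$. Otherwise, along a subsequence, $x'\to q$ and $x''\to p$, and all three limiting lines miss $R$. They are then tangent to $\partial R$ at these points. So the normal at $q$ is parallel to $e_k$ and the normal at $p$ is parallel to $e_i$, a contradiction.

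Any $L$ consecutive updates contain a stretch $i,j,\ldots,j,k$ with $i,j,k$ distinct; take a shortest stretch containing all three letters. Hence one of the corresponding chords meets $\{\delta\ge\epsilon\}$. Since $\delta$ is Lipschitz on bounded sets, the first such chord sends the chain into $\{\delta\ge\epsilon/2\}$ with probability bounded below. By Lemma 5, there are $n$ and $\alpha>0$ such that any $n$ consecutive updates, from any point, dominate $\alpha\nu$. Therefore $\|\mathcal L(X_t)-\pi\|\le(1-\alpha)^{\lfloor t/n\rfloor}$. □

REMARK. We do not know whether Proposition 12 holds for $d\ge4$. Nor do we know whether the region of Theorem 3, which defeats all schedules at once, can be given a real-analytic boundary.

## REFERENCES

CHLEBICKA, I., ŁATUSZYŃSKI, K. and MIASOJEDOW, B. (2023). Solidarity of Gibbs samplers: the spectral gap. arXiv:2304.02109.

GAITONDE, J. and MOSSEL, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

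HE, B., DE SA, C., MITLIAGKAS, I. and RÉ, C. (2016). Scan order in Gibbs sampling: models in which it matters and bounds on how much. arXiv:1606.03432.

KOOK, Y. and VEMPALA, S. S. (2026). Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878.

KWON, Y. (2026). Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121.

KWON, Y., JONES, G. and QIN, Q. (2026). Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.

ŁATUSZYŃSKI, K., ROBERTS, G. O. and ROSENTHAL, J. S. (2013). Adaptive Gibbs samplers and related MCMC methods. *Ann. Appl. Probab.* **23** 66–98.

NUMMELIN, E. (1984). *General Irreducible Markov Chains and Non-negative Operators*. Cambridge Univ. Press.

ROBERTS, G. O. and ROSENTHAL, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Comm. Probab.* **2** 13–25.

ROBERTS, G. O. and ROSENTHAL, J. S. (1998). On convergence rates of Gibbs samplers for uniform distributions. *Ann. Appl. Probab.* **8** 1291–1302.

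ROBERTS, G. O. and ROSENTHAL, J. S. (2016). Surprising convergence properties of some simple Gibbs samplers under various scans. *Int. J. Stat. Probab.* **5**(1) 51–60.

SARD, A. (1942). The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* **48** 883–890.

SHTARKOV, YU. M. (1987). Universal sequential coding of single messages. *Problems Inform. Transmission* **23** 175–186.
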